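\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}

\title{A short proof of $L^p$ well-posedness for backward stochastic
differential equations driven by a marked point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short proof of Confortola's existence and uniqueness theorem in
exponentially weighted $L^p$ spaces, $p>1$, for Lipschitz backward stochastic
differential equations driven by a non-explosive marked point process with
continuous compensator, in its natural filtration. The proof rests on an explicit
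formula between jumps and one deterministic inequality. It uses no martingale
representation, It\^o formula or localization. It also lowers the required
exponent of the weight, to a threshold that is optimal for this class of
equations.
\end{abstract}

\section{Introduction}

The subject of this note is the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t+\int_t^T\!\!\int_K Z(s,x)\,\mu(ds,dx)
=\xi+\int_t^T\!\!\int_K f(s,x,Y_{s-},Z_s(\cdot))\,\nu(ds,dx),
\qquad t\in[0,T].
\end{equation}
Here $\mu$ counts the points $(S_n,X_n)$ of a non-explosive marked point process,
which generates the filtration. Its compensator is
$\nu(dt,dx)=dA_t\,\phi_t(dx)$, with $A$ continuous but possibly unbounded. The
generator $f$ is Lipschitz, with constant $L'$ in $Y$ and constant $L$ in $Z$.

Nonlinear BSDEs go back to Pardoux and Peng \cite{PP}. For $L^p$ solutions in the
presence of Poisson jumps, see Kruse and Popier \cite{KP} and Yao \cite{Yao}. For
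general marked point processes the $L^2$ theory is due to Confortola and Fuhrman
\cite{CF}. An $L^1$ theory was built by Confortola, Fuhrman and Jacod \cite{CFJ},
with weights that also involve the number of jumps, and under the additional
assumption
\begin{equation}\label{A2}
\P(S_{n+1}>T\mid\F_{S_n})>0\qquad\text{for all }n\ge0.
\end{equation}
Without assuming \eqref{A2}, Confortola \cite[Theorem 3.5]{C} obtained existence
and uniqueness in $L^p$, $p>1$, with weight $e^{\beta A}$, for data with the same
integrability, provided that for some $\epsilon>0$
\begin{equation}\label{old}
\beta>1+\frac{c_\epsilon}{1+\epsilon}+pL'
+(p-1)\big((L+1)^p(1+\epsilon)\big)^{\frac1{p-1}},\qquad
c_\epsilon=\Big(1-(1+\epsilon)^{-\frac1{p-1}}\Big)^{1-p}.
\end{equation}
The argument in \cite{C} derives a priori estimates from an It\^o formula for
$|Y|^p$. It then constructs a Picard map by martingale representation, checks
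integrability by localization, and looks for an equivalent norm in which the map
contracts.

Our aim is a proof that needs none of these steps. It works for
\begin{equation}\label{new}
\beta>\beta_*:=1+p(L+L')+(p-1)L^q,\qquad q=\frac p{p-1},
\end{equation}
a weaker requirement than \eqref{old} (Remark \ref{rem:compare}). For every
$0<\beta\le\beta_*$ there is an equation of this class with no solution in the
weighted space (Remark \ref{rem:sharp}).

The idea is to leave $\mu$ uncompensated. If the generator is a given process $g$,
then $Y_t$ is just $\xi+\int_t^Tg\,dA$ evaluated along the path with no jump after
$t$. When that path has conditional probability zero, we drop the term $\xi$. A
deterministic inequality bounds both the integral of $|Y|^p$ up to the next jump
and the value of $|Y|^p$ just after the last one. Summed over the jumps, the
latter values give exactly the $p$-th power of the norm of $Y+Z$. This one
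estimate yields integrability of the solution and makes the Picard map on $g$ a
contraction.

The closest earlier method is that of \cite{CFJ}. We take from it the reduction to
deterministic equations between jumps and the formula for $Z$; see
\cite[(4.9), Lemmas 7 and 8]{CFJ}, and \cite{KL,DH} for related reductions. In
\cite{CFJ} the deterministic equations are nonlinear and coupled, \eqref{A2} is
assumed, and It\^o-type estimates are still needed when the number of jumps is
unbounded. Here each deterministic equation is a single integration. Our
deterministic inequality is a variant of Hardy's inequality
\cite[Chapter IX]{HLP}, proved in the classical way. The use of H\"older's
inequality and Fubini's theorem in place of It\^o's formula is known from the
$L^2$ theory of BSDEs driven by martingales \cite{EH,PPS}.

Section 2 states the standard facts on point processes that we use. Section 3
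contains the proof, which relies on no earlier result about BSDEs.

\section{The setting}

Fix $T\in(0,\infty)$, a complete probability space $(\Omega,\F,\P)$ and a Lusin
space $K$ with a distinguished point $\Delta$. The jump times
$S_1\le S_2\le\cdots$ take values in $(0,T]\cup\{\infty\}$. On each path only
finitely many of them are finite, and these are distinct. The marks $X_n$ take
values in $K$, with $X_n=\Delta$ if $S_n=\infty$. Put $(S_0,X_0)=(0,\Delta)$ and
\[
\mu=\sum_{n\ge1:\,S_n\le T}\delta_{(S_n,X_n)},\qquad N_t=\mu([0,t]\times K),
\qquad D_n=\big((S_0,X_0),\dots,(S_n,X_n)\big).
\]
Let $(\F_t)$ be the natural filtration of $\mu$, and let
$\nu(dt,dx)=dA_t\,\phi_t(dx)$ be the compensator of $\mu$. Thus $A$ is a finite
predictable increasing process with $A_0=0$, $\phi$ is a predictable probability
kernel, and
\begin{equation}\label{comp}
\E\int_0^T\!\!\int_K H\,d\mu=\E\int_0^T\!\!\int_K H\,d\nu
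\qquad\text{for every predictable }H\ge0.
\end{equation}
Throughout, $\int_t^T$ means $\int_{(t,T]}$. As in \cite{C}, we make one
assumption on the point process.

\medskip\noindent\textbf{Assumption $\mathbf{A_1}$.} The paths of $A$ are
continuous.\medskip

We use the classical description of the natural filtration and of the compensator;
see \cite[Section 3]{J}, and also \cite[Section III.1c]{JS} and
\cite[Appendix A2]{B}.
\begin{itemize}
\item[(F1)] $\F_{S_n}=\sigma(D_n)$. A random variable is $\F_t$-measurable if and
only if, for each $n$, it agrees on $\{S_n\le t<S_{n+1}\}$ with a measurable
function of $D_n$.
\item[(F2)] A function on $\Omega\times(0,T]\times K$ is predictable if and only
if, for each $n$, it agrees on $\{S_n<t\le S_{n+1}\}$ with a measurable function
of $(D_n,t,x)$.
\item[(F3)] If $G_n$ is a regular conditional law of $S_{n+1}$ given $D_n$, then
almost surely $dA_t=G_n(dt)/G_n([t,\infty])$ for $S_n<t\le S_{n+1}\wedge T$.
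\end{itemize}
If the filtration is completed, these facts hold up to null sets, which is enough
below.

By (F3), $A$ jumps at $S_{n+1}$ whenever $S_{n+1}$ falls on an atom of $G_n$ in
$[0,T]$. Under $\mathbf{A_1}$ we may therefore choose $G_n$ without such atoms,
and with no mass on $[0,S_n\wedge T]$. Then $a^n_t=-\log G_n((t,\infty])$ is a
continuous nondecreasing map from $[0,T]$ to $[0,\infty]$. It vanishes on
$[0,S_n\wedge T]$, and
\[
\P(S_{n+1}>t\mid D_n)=e^{-a^n_t},\qquad\qquad
A_t=A_{S_n}+a^n_t\quad\text{for }S_n\le t\le S_{n+1}\wedge T .
\]
We allow $a^n_T=\infty$, which is the case excluded by \eqref{A2}. Integrals
against $da^n$, or against any function of this kind, are taken over the set where
the function is finite.

Let $h\ge0$ be a measurable function of $(D_n,t)$ and let $\beta\in\R$. The last
display and Tonelli's theorem give, on $\{S_n\le T\}$,
\begin{align}
\E\Big[\int_{S_n}^{S_{n+1}\wedge T}h_t\,e^{\beta A_t}\,dA_t\,\Big|\,D_n\Big]
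&=e^{\beta A_{S_n}}\int_0^T h_t\,e^{(\beta-1)a^n_t}\,da^n_t,\label{run}\\
\E\big[h_T\,e^{\beta A_T}1_{\{S_{n+1}>T\}}\,\big|\,D_n\big]
&=e^{\beta A_{S_n}}\,h_T\,e^{(\beta-1)a^n_T}\,1_{\{a^n_T<\infty\}}.\label{term}
\end{align}
Here and below $0\cdot\infty=0$.

\section{The backward equation}

A \emph{solution} of \eqref{bsde} is a pair $(Y,Z)$, with $Y$ adapted and
c\`adl\`ag and $Z$ predictable, such that almost surely
$\int_0^T\!\int_K|Z|\,d\nu<\infty$ and \eqref{bsde} holds for all $t$. Uniqueness
means that $Y$ is determined up to indistinguishability, and $Z$ up to a
$\P(d\omega)\nu(\omega,dt,dx)$-null set.

\subsection{The $L^p$ theory}

Fix $p>1$ and $\beta>0$, and let $q=p/(p-1)$. For a measurable function $H$ of
$(\omega,t,x)$, or of $(\omega,t)$ only, put
\[
\|H\|^p=\E\int_0^T\!\!\int_K|H(t,x)|^p\,e^{\beta A_t}\,\nu(dt,dx).
\]
We write $(Y,Z)\in L^p_\beta$ if $Y$ is progressive, $Z$ is predictable and
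$\|Y\|+\|Z\|<\infty$. Since $A_T<\infty$, this implies
$\int_0^T\!\int_K|Z|\,d\nu<\infty$ a.s. Since $A$ is continuous, $\|Y-Y_-\|=0$ for
c\`adl\`ag $Y$. Let $\mathcal H$ be the Banach space of classes of predictable
processes $g$ with $\|g\|<\infty$, and let $\mathcal B(K)$ be the set of real
Borel functions on $K$. The assumptions on the data are those of \cite{C}.

\begin{hypothesis}\label{hyp}
The variable $\xi$ is $\F_T$-measurable and $\E[e^{\beta A_T}|\xi|^p]<\infty$. The
generator $f:\Omega\times[0,T]\times K\times\R\times\mathcal B(K)\to\R$ has the
following properties.
\begin{itemize}
\item[(i)] The map $(\omega,t,x,y)\mapsto f(\omega,t,x,y,Z_{\omega,t}(\cdot))$ is
predictable whenever $Z$ is.
\item[(ii)] For some $L,L'\ge0$ and all values of the arguments,
\begin{gather*}
|f(t,x,y,\zeta)-f(t,x,y',\zeta)|\le L'|y-y'|,\\
\int_K|f(t,x,y,\zeta)-f(t,x,y,\zeta')|\,\phi_t(dx)
\le L\Big(\int_K|\zeta-\zeta'|^p\,d\phi_t\Big)^{1/p}.
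\end{gather*}
\item[(iii)] $\|f(\cdot,\cdot,0,0)\|<\infty$.
\end{itemize}
\end{hypothesis}

\subsubsection{The basic estimate}

The first lemma is deterministic.

\begin{lem}\label{hardy}
Let $b,m>0$ and $\kappa=b+(p-1)m$. Let $a:[0,T]\to[0,\infty]$ be continuous and
nondecreasing with $a_0=0$. Let $g:[0,T]\to\R$ be Borel, and let $u\in\R$, with
$u=0$ if $a_T=\infty$. Then $v_t=|u|+\int_t^T|g|\,da$ satisfies
\begin{equation}\label{det}
v_0^p+b\int_0^Tv^p\,e^{\kappa a}\,da
\le|u|^pe^{\kappa a_T}+m^{1-p}\int_0^T|g|^p\,e^{\kappa a}\,da .
\end{equation}
\end{lem}

\begin{proof}
If $a_t<\infty$, then $e^{-ma_T}+\int_t^Tme^{-ma}\,da=e^{-ma_t}$. H\"older's
inequality with these weights gives
\[
v_t^p\,e^{(p-1)ma_t}\le|u|^pe^{(p-1)ma_T}
+m^{1-p}\int_t^T|g_s|^p\,e^{(p-1)ma_s}\,da_s .
\]
Integrate in $t$ against the measure $\delta_0(dt)+be^{ba_t}da_t$, which gives
mass $e^{ba_s}$ to $[0,s]$. By Tonelli's theorem the result is \eqref{det}.
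\end{proof}

We apply it to the equation whose generator does not depend on the unknowns.

\begin{lem}\label{linear}
Let $\beta=1+b+(p-1)m$ with $b,m>0$. Let $\xi$ be as in Hypothesis \ref{hyp} and
let $g\in\mathcal H$. Then the equation
\begin{equation}\label{lin}
Y_t+\int_t^T\!\!\int_KZ(s,x)\,\mu(ds,dx)=\xi+\int_t^Tg_s\,dA_s,\qquad t\in[0,T],
\end{equation}
has exactly one solution in $L^p_\beta$, and this solution satisfies
\begin{equation}\label{est}
\|Y+Z\|^p+b\,\|Y\|^p\le\E[e^{\beta A_T}|\xi|^p]+m^{1-p}\|g\|^p .
\end{equation}
\end{lem}

\begin{proof}
\emph{Construction.} By (F1) and (F2), write $\xi=u^n(D_n)$ on
$\{S_n\le T<S_{n+1}\}$ and $g_t=g^n(D_n,t)$ on $\{S_n<t\le S_{n+1}\}$. The event
$\{a^n_T=\infty,\ S_{n+1}>T\}$ is null, so we may take $u^n=0$ where
$a^n_T=\infty$. Define
\[
y^n(D_n,t)=u^n(D_n)+\int_t^Tg^n(D_n,s)\,da^n_s .
\]
By \eqref{run} and \eqref{term}, the right side of \eqref{det} for
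$(a^n,u^n,g^n)$ and $\kappa=\beta-1$ is a.s.\ finite on $\{S_n\le T\}$. Hence
$\int_0^T|g^n|\,da^n<\infty$ a.s., by Lemma \ref{hardy}. For the values of $D_n$
at which this integral diverges, set $y^n=0$. Then $y^n$ is jointly measurable and
continuous in $t$. Put
\begin{align*}
Y_t&=y^n(D_n,t)&&\text{for }S_n\le t<S_{n+1},\\
Z(t,x)&=y^{n+1}\big((D_n,(t,x)),t\big)-y^n(D_n,t)&&\text{for }S_n<t\le S_{n+1},
\end{align*}
and $Z(0,\cdot)=0$. The process $Y$ is c\`adl\`ag, it is adapted by (F1), and $Z$
is predictable by (F2). Almost surely $Y_T=\xi$, the jump of $Y$ at $S_n$ is
$Z(S_n,X_n)$, and $dY=-g\,dA$ between the finitely many jump times. This is
\eqref{lin}.

\emph{Estimate.} In Lemma \ref{hardy} for $(a^n,u^n,g^n)$ we have $|y^n|\le v$,
and $y^n(D_n,0)=Y_{S_n}$ on $\{S_n\le T\}$. Multiply \eqref{det} by
$e^{\beta A_{S_n}}1_{\{S_n\le T\}}$, take expectations and sum over $n\ge0$. By
\eqref{run} and \eqref{term} we obtain
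\[
\E\sum_{n\ge0:\,S_n\le T}e^{\beta A_{S_n}}|Y_{S_n}|^p+b\,\|Y\|^p
\le\E[e^{\beta A_T}|\xi|^p]+m^{1-p}\|g\|^p .
\]
By \eqref{comp}, the terms with $n\ge1$ contribute
\[
\E\int_0^T\!\!\int_Ke^{\beta A_t}\,|Y_{t-}+Z(t,x)|^p\,\mu(dt,dx)=\|Y+Z\|^p .
\]
This proves \eqref{est}, and in particular $(Y,Z)\in L^p_\beta$.

\emph{Uniqueness.} Let $(Y,Z)\in L^p_\beta$ solve \eqref{lin} with $\xi=0$ and
$g=0$. Then $Y_t=Y_{S_n}$ for $S_n\le t<S_{n+1}$. On $\{S_n\le T\}$ take
$h=|Y_{S_n}|^p$, a function of $D_n$ by (F1). The left side of \eqref{term}
vanishes because $Y_T=0$, so $h=0$ a.s.\ where $a^n_T<\infty$. The left side of
\eqref{run} is finite because $\|Y\|<\infty$. Where $a^n_T=\infty$ we have
$\int_0^Te^{(\beta-1)a^n}da^n=\infty$, so $h=0$ a.s.\ there too. Thus $Y=0$.
Its jumps $Z(S_n,X_n)$ then vanish, and $\|Z\|=0$ by \eqref{comp}.
\end{proof}

\subsubsection{Existence and uniqueness}

\begin{theorem}\label{main}
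Let $p>1$. Assume $\mathbf{A_1}$ and Hypothesis \ref{hyp}, with
\[
\beta>\beta_*=1+p(L+L')+(p-1)L^q .
\]
Then \eqref{bsde} has one and only one solution in $L^p_\beta$.
\end{theorem}

\begin{proof}
Choose $b>L+L'$ such that $\beta>1+pb+(p-1)L^q$, and define $m$ by
$\beta=1+b+(p-1)m$. Then $m>b+L^q$.

For $(Y,Z)\in L^p_\beta$ with $Y$ c\`adl\`ag, put
$F(Y,Z)_t=\int_Kf(t,x,Y_{t-},Z_t(\cdot))\,\phi_t(dx)$. By Hypothesis \ref{hyp} the
integral converges absolutely $\P(d\omega)dA_t$-a.e.\ and defines an element of
$\mathcal H$, and
\[
\|F(Y,Z)-F(Y',Z')\|\le L'\|Y-Y'\|+L\|Z-Z'\| .
\]
For $g\in\mathcal H$ let $(Y^g,Z^g)$ be the solution of \eqref{lin} given by Lemma
\ref{linear}, and set $\Gamma g=F(Y^g,Z^g)$. A pair $(Y,Z)\in L^p_\beta$ solves
\eqref{bsde} if and only if it solves \eqref{lin} with $g=F(Y,Z)$. So the
solutions of \eqref{bsde} in $L^p_\beta$ are exactly the pairs $(Y^g,Z^g)$ with
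$\Gamma g=g$.

For $g,g'\in\mathcal H$, the pair $(\bar Y,\bar Z)=(Y^g-Y^{g'},Z^g-Z^{g'})$ solves
\eqref{lin} with data $(0,g-g')$. The triangle inequality, H\"older's inequality
in $\R^2$ and \eqref{est} give
\begin{align*}
\|\Gamma g-\Gamma g'\|&\le L'\|\bar Y\|+L\|\bar Z\|
\le b\,\|\bar Y\|+L\|\bar Y+\bar Z\|\\
&\le(b+L^q)^{1/q}\big(b\,\|\bar Y\|^p+\|\bar Y+\bar Z\|^p\big)^{1/p}
\le\Big(\frac{b+L^q}{m}\Big)^{1/q}\|g-g'\| .
\end{align*}
Hence $\Gamma$ is a contraction of $\mathcal H$ and has a unique fixed point.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem \ref{main} contains \cite[Theorem 3.5]{C}. Indeed, put
$\delta=(1+\epsilon)^{1/(p-1)}-1>0$, so that
$c_\epsilon/(1+\epsilon)=\delta^{1-p}$. By Young's inequality,
$\delta^{1-p}+(p-1)\delta(L+1)^q\ge p(L+1)$. The right side of \eqref{old} is
therefore
\[
1+\delta^{1-p}+pL'+(p-1)(1+\delta)(L+1)^q
\ \ge\ 1+p(L+1+L')+(p-1)(L+1)^q\ >\ \beta_* .
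\]
The number $\beta_*$ is implicit in \cite{C}: it is the infimum over $\epsilon$ of
the thresholds in the a priori estimate \cite[Lemma 3.3]{C}, which has $L$ in
place of $L+1$. The gain in the range of $\beta$ thus concerns existence.
\end{remark}

\begin{remark}\label{rem:sharp}
The threshold cannot be lowered. Given $p>1$, $L,L'\ge0$ and $0<\beta\le\beta_*$,
we construct a point process satisfying $\mathbf{A_1}$ and data satisfying
Hypothesis \ref{hyp} for which \eqref{bsde} has no solution in $L^p_\beta$.

Take $T=2$ and $K=\{1,2,\dots\}$. Let $S_1$ be uniform on $(0,1)$, and let $X_1$
be independent of $S_1$ with $\E X_1=\infty$. Given $(S_1,X_1)$, let the remaining
jump times form a Poisson process of rate $X_1$ on $(1,2]$, all with mark $1$.
Then $A_t=-\log(1-t\wedge S_1)+X_1(t-1)^+$ is continuous. Let
$f(t,x,y,\zeta)=(L'y-L\zeta(x))1_{\{t>1\}}$. For $t\in[1,2]$ set, with $0^0=1$,
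\[
Y^*_t=\eta\,(-L^{q-1})^{N_t-1}\,e^{-(L+L'+L^q)X_1(t-1)},
\]
where $\eta>0$ is a function of $(S_1,X_1)$, and for $t\in(1,2]$ set
$Z^*(t,x)=-(1+L^{q-1})Y^*_{t-}$. Along this pair the generator equals
$(L+L'+L^q)Y^*_{t-}$, so the pair solves \eqref{bsde} on $[1,2]$ with
$\xi=Y^*_2$. The generating function of the Poisson law gives
\[
\E\big[e^{\beta A_t}|Y^*_t|^p\,\big|\,S_1,X_1\big]
=\eta^pe^{\beta A_1}e^{(\beta-\beta_*)X_1(t-1)} .
\]
Choose $\eta$ so that this equals $1$ at $t=2$. It is then at least $1$ on
$[1,2]$. Hence Hypothesis \ref{hyp} holds, while
\[
\E\int_1^2e^{\beta A_t}|Y^*_t|^p\,dA_t\ge\E X_1=\infty .
\]

Suppose that $(Y,Z)\in L^p_\beta$ solves \eqref{bsde}. Conditionally on almost any
value of $(S_1,X_1)$, the pairs $(Y,Z)$ and $(Y^*,Z^*)$ solve the same
Poisson-driven equation on $[1,2]$ and have finite norms there. The compensator of
that Poisson process is bounded, so the norms are finite for every exponent of the
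weight. Theorem \ref{main}, applied with an exponent larger than $\beta_*$, gives
$Y=Y^*$ on $[1,2]$. This contradicts $\|Y\|<\infty$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{B} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics},
Springer, 1981.

\bibitem{C} F. Confortola, $L^p$ solution of backward stochastic differential
equations driven by a marked point process, \emph{Math. Control Signals Systems}
31 (2019), doi:10.1007/s00498-018-0230-4. Statements are quoted and numbered as in
arXiv:1611.10157.

\bibitem{CF} F. Confortola and M. Fuhrman, Backward stochastic differential
equations and optimal control of marked point processes, \emph{SIAM J. Control
Optim.} 51 (2013), 3592--3623.

\bibitem{CFJ} F. Confortola, M. Fuhrman and J. Jacod, Backward stochastic
differential equation driven by a marked point process: an elementary approach
with an application to optimal control, \emph{Ann. Appl. Probab.} 26 (2016),
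1743--1773.

\bibitem{DH} S. Desmettre and P. C. Hornung, Robust control for marked point
processes under transition-rate uncertainty, arXiv:2607.16935, 2026.

\bibitem{EH} N. El Karoui and S.-J. Huang, A general result of existence and
uniqueness of backward stochastic differential equations, in \emph{Backward
Stochastic Differential Equations}, Pitman Res. Notes Math. Ser. 364, Longman,
1997, 27--36.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities},
2nd ed., Cambridge University Press, 1952.

\bibitem{J} J. Jacod, Multivariate point processes: predictable projection,
Radon--Nikodym derivatives, representation of martingales,
\emph{Z. Wahrsch. Verw. Gebiete} 31 (1975), 235--253.

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic
Processes}, 2nd ed., Springer, 2003.

\bibitem{KL} I. Kharroubi and T. Lim, Progressive enlargement of filtrations and
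backward SDEs with jumps, arXiv:1101.2815.

\bibitem{KP} T. Kruse and A. Popier, BSDEs with monotone generator driven by
Brownian and Poisson noises in a general filtration, arXiv:1412.4622; corrections
for $p<2$ in arXiv:1701.09071.

\bibitem{PPS} A. Papapantoleon, D. Possama\"{\i} and A. Saplaouras, Existence and
uniqueness results for BSDEs with jumps: the whole nine yards,
\emph{Electron. J. Probab.} 23 (2018); arXiv:1607.04214.

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic
differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{Yao} S. Yao, $\mathbb L^p$ solutions of backward stochastic differential
equations with jumps, \emph{Stochastic Process. Appl.} 127 (2017);
arXiv:1007.2226.

\end{thebibliography}

\end{document}
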